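# The Cost of Converting Between Positive and Negative Grammars at Any Window Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves bounds on the cost of changing the polarity of a feature-based grammar. Payne (2024) fixes the width $k$ of the elements of a grammar, and argues that converting between positive and negative grammars is then prohibitively expensive. We ask whether the cost remains when the new grammar may have any width. We assume that words are padded with boundary symbols, that the alphabet $\Sigma$ consists of all combinations of $n$ features with $d$ values each, and that $nk$ is large. In the successor model, we prove that there are negative grammars of size polynomial in $nk$ for which every equivalent positive grammar, of any width, has more than $|\Sigma|^{(1-1/d-\varepsilon)k}$ elements. Enumeration gives $4|\Sigma|^k$, so the exponent is within a factor of about two of optimal for binary features, and approaches optimality as $d$ grows. In the precedence model, by contrast, widening makes this conversion polynomial. The opposite conversion can require $|\Sigma|^{(1-\varepsilon)k}$ elements in both models. The main proof also yields a polynomial-size CNF on $N$ variables that requires size $2^{(1/2-\varepsilon)N}$ as a conjunction of $N^c$ DNFs, for any fixed $c$.

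## 1 Introduction

Many phonotactic patterns can be described by a **negative** grammar, which lists banned substructures, or by a **positive** grammar, which lists permitted ones (Rogers and Pullum, 2011). When segments are atomic, each list is the complement of the other (Heinz, 2010). In **unconventional string models**, segments share features, and one underspecified element can stand for many strings (Strother-Garcia et al., 2016; Chandlee et al., 2019). The two descriptions of a language may then differ greatly in size.

Payne (2024) gives a bottom-up algorithm that learns grammars of either polarity, provided that all elements have the same width $k$. One motivation is that learning a negative grammar and converting it is too expensive. The argument, in Payne's §4.3, counts the candidates inspected by one conversion procedure at one width. It leaves open whether a small positive grammar exists at some other width.

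Widening can help a great deal. A positive grammar inspects every window of a word. If its windows are wider than the constraints, it sees each potential violation many times, and can check a different constraint each time. The block-parity examples that separate conjunctive from disjunctive normal form lose their force in this way (§4.2).

In this paper, we determine which conversions remain exponential when the width is free. Table 1 states the results for padded words over a full inventory of $n$ features with $d$ values each. Here $d$ and $\varepsilon>0$ are fixed, and $nk$ is large. Each lower bound is witnessed by a grammar of width $k$ and size polynomial in $nk$.

| | negative to positive | positive to negative |
|---|---|---|
| successor | more than $\lvert\Sigma\rvert^{(1-1/d-\varepsilon)k}$ (Theorem 2) | at least $\lvert\Sigma\rvert^{(1-\varepsilon)k}$ (Theorem 3) |
| precedence | at most $dnkm+2$ for $m$ constraints (Theorem 4) | at least $\lvert\Sigma\rvert^{(1-\varepsilon)k}$ (Theorem 3) |

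*Table 1: Worst-case size of the converted grammar, minimized over all widths.*

Our main result is Theorem 2, whose hard grammar is obtained probabilistically. It bounds the size of the output, so it limits every algorithm that returns a positive grammar. It rests on a lower bound for depth-three circuits of bounded top fan-in (Theorem 1), which to our knowledge is new.

We proceed as follows. §2 defines models and grammars, and §3 proves three combinatorial lemmas. §4 states the conversion problem and relates it to earlier work. §5 proves the main lower bound, and §6 treats the other conversions. §7 gives an example, and §8 draws consequences for learning.

## 2 Preliminaries

### 2.1 Unconventional String Models

Fix $d\ge2$, and let $V=\{0,\dots,d-1\}$. A **segment** assigns a value in $V$ to each of $n$ features, so $\Sigma=V^n$. Binary features are the case $d=2$. The model signature has a unary relation for each value of each feature, one for being a segment, and one for the boundary symbol $\#$. We write $[N]=\{1,\dots,N\}$.

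**Definition 1 (Bundles and Subfactors).** A **bundle** is one of the following:

- the empty bundle $[\ ]$, which matches every symbol;
- the bundle $[\#]$, which matches only $\#$;
- a **segment bundle**, which assigns values to some features and matches the segments with those values. The segment bundle that assigns no values is written [SEG].

A **$K$-subfactor** is a sequence of $K$ bundles. It matches a string of length $K$ if it does so position by position. Its **rank** is the total number of feature values that it assigns.

### 2.2 Grammars and Their Languages

**Definition 2 (Windows).** The **$K$-windows** of $w\in\Sigma^*$ are the length-$K$ substrings of $\#^{K-1}w\#^{K-1}$ in the **successor** model. They are its length-$K$ subsequences in the **precedence** model.

Windows are Payne's maxfactors, taken over the padded word. Payne does not mention boundaries. Without padding, a grammar of width $K$ accepts every word shorter than $K$, so grammars of different widths would rarely be equivalent. The proof of Theorem 2 works with or without padding, whereas Theorem 4 depends on it.

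**Definition 3 (Grammars).** A grammar of **width** $K\ge2$ is a set of $K$-subfactors, called its elements. Its **size** is the number of elements. A negative grammar $G^-$ accepts $w$ if no $K$-window of $w$ matches an element. A positive grammar $G^+$ accepts $w$ if every $K$-window of $w$ matches an element. We write $L(G)$ for the set of accepted words.

## 3 Cubes and Their Unions

**Definition 4 (Cube).** A **cube** in $V^u$ is a set obtained by fixing the values of some coordinates. These coordinates form its **support**, and their number is its **rank**. The **density** of $U\subseteq V^u$ is $|U|/d^u$.

For $d=2$, a union of cubes is a DNF. We first show that unions of low-rank cubes have short descriptions. The argument is the one that Cohen et al. (2009, Theorems 1 and 2) use for binary witness codes, adapted to $d$ values.

**Lemma 1 (Short Descriptions).** *Let $0<\beta<1-1/d$. There is $\gamma\in(0,1)$ such that, for all large $u$, every union of cubes of rank at most $\beta u$ in $V^u$ is the union of at most $d^{(1-\gamma)u}$ of those cubes.*

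*Proof.* Since $1/(1-\beta)<d$, we can choose $\mu\in(\beta,1)$ with $\theta:=\mu/(\mu-\beta)<d$. Let $v=\lceil\mu u\rceil$. Take a minimal subfamily with the same union, and let $P$ be its size. Each of its cubes has a private point, which lies in none of the others.

Let $I$ be a set of $v$ coordinates. Cubes of the subfamily whose supports lie in $I$ have private points with distinct projections to $I$. Indeed, if two projections agreed, each point would lie in the other's cube. So there are at most $d^v$ such cubes.

Now choose $I$ by deleting $u-v$ random coordinates, one at a time. A support of size $r\le\beta u$ survives with probability
$$\prod_{j=v+1}^{u}\Big(1-\frac rj\Big)\ge\Big(1-\frac\beta\mu\Big)^{u-v}=\theta^{-(u-v)}.$$
Taking expectations gives $P\le d^v\theta^{u-v}=d^u(\theta/d)^{u-v}$. For large $u$ we have $u-v\ge(1-\mu)u/2$, so $\gamma=\frac{1-\mu}{2}\log_d(d/\theta)$ suffices. □

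It follows that one sparse set meets every dense set built from a few such unions.

**Lemma 2 (Hitting Set).** *Let $\beta,\gamma,u$ be as in Lemma 1. Let $t$ be an integer with $t>64u\ln(d+2)$ and $t^9\le d^{\gamma u}$. There is a set $Z\subseteq V^u$ of density at most $t^{-5}$ that meets every $U\subseteq V^u$ satisfying both of the following:*

1. *$U$ has density at least $1/(8t)$.*
2. *$U$ is an intersection of at most $4t^2$ sets, each a union of cubes of rank at most $\beta u$.*

*Proof.* There are $(d+1)^u$ cubes. By Lemma 1, each union is described by a list of $\lfloor d^u/t^9\rfloor$ entries, each a cube or a blank. An intersection of fewer than $4t^2$ unions can be filled out with copies of $V^u$. Hence the number of sets $U$ is at most
$$\exp\big(4u\ln(d+2)\,d^u/t^7\big).$$
Form $Z$ by drawing $\lfloor d^u/t^5\rfloor\ge d^u/(2t^5)$ independent uniform points. It misses a given $U$ with probability at most $\exp(-d^u/(16t^6))$. Since $t>64u\ln(d+2)$, the product of these two bounds is less than 1. □

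The last lemma is a standard sampling argument. We use the following inequality of Hoeffding (1963). If $W\subseteq[N]$ has size at most $\delta N$, $S$ is a uniform $u$-subset of $[N]$, and $\beta>\delta$, then
$$\Pr\big[|S\cap W|>\beta u\big]\le p:=e^{-2(\beta-\delta)^2u}.$$

**Lemma 3 (Sampling).** *Let $0<\delta<\beta<1$ and $u\le N$, and suppose that $2Mp<1$. There are $u$-subsets $S_1,\dots,S_M$ of $[N]$ such that, for every $W\subseteq[N]$ with $|W|\le\delta N$, fewer than $N$ indices $i$ satisfy $|S_i\cap W|>\beta u$.*

*Proof.* Choose the sets independently and uniformly. There are at most $2^N$ choices of $W$, and at most $M^N$ choices of $N$ distinct indices. The probability of failure is therefore at most $(2Mp)^N<1$. □

## 4 The Conversion Problem

**Definition 5 (The Conversion Problem).** Fix the successor or the precedence model. Given a grammar of width $k$, find a smallest grammar of the opposite polarity, of any width, with the same language.

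### 4.1 Conversion at a Fixed Width

Every $k$-window has the form $\#^iv\#^j$ with $v\in\Sigma^*$. The number of possible windows is thus at most
$$\sum_{r=0}^k(k-r+1)|\Sigma|^r\le4|\Sigma|^k.$$
We can convert any grammar by listing the windows that it does not match as fully specified elements. So $4|\Sigma|^k$ is an upper bound in every cell of Table 1.

With binary features and an unchanged width, the problem is essentially that of converting between CNF and DNF. Miltersen et al. (2005) show that the largest DNF size of a polynomial-size CNF on $N$ variables is $2^{N-\Theta(N/\log N)}$.

### 4.2 The Effect of Widening

A lower bound at one width need not survive at another, as the block-parity examples show.

**Proposition 1.** *Let $d=n=2$ and $k=b2^b$, where $b\ge1$. In the successor model, there is a negative grammar of width $k$ and size at most $k^2$ with two properties. Every equivalent positive grammar of width $k$ has size at least $2^{k-k/b}$. Some equivalent positive grammar of width $2k$ has size $O(k^4)$.*

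The proof is given in Appendix A.

### 4.3 Relation to Depth-Three Circuits

On words of a fixed length over binary features, a positive grammar is a conjunction of DNFs, one per window. This is a depth-three circuit whose top fan-in is the number of windows. Hirahara (2017) relates depth-three formulas to one-sided approximation at depth two, and obtains nearly tight bounds for parity. OpenAI (2026) proves a depth-three lower bound of $2^{\omega(\sqrt N)}$ for an explicit function, and Li and Zhong (2026) reach $2^{\Omega(\sqrt{N\log N})}$. We share the general plan of the last two papers, which is to restrict the circuit to few variables and then count the narrow formulas that remain.

These bounds do not apply here, for two reasons. First, our hard function must be a small CNF, so it *has* a small depth-three circuit. The proof must distinguish one polynomial top fan-in from another. Second, the width $K$ is unbounded, so arbitrarily many windows see each position. Theorem 1 meets both difficulties. It treats many copies of a small CNF at once, and bounds only the number of DNFs per copy.

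## 5 A Lower Bound for Every Width

### 5.1 Many Copies of One Constraint Set

We view a point of $V^{RN}$ as $R$ **blocks** of $N$ coordinates each.

**Theorem 1.** *Fix integers $d\ge2$ and $c\ge1$, and reals $0<\sigma<\delta<1-1/d$. There is a constant $C$ such that, for every $N\ge C$, some set $B\subseteq V^N$ has the following properties.*

1. *$B$ has density at least $1-1/N$. Its complement is a union of at most $N^C$ cubes, each of rank at most $C\log N$.*
2. *Let $R\ge1$ and $T\le N^cR$. Let $\mathcal D_1,\dots,\mathcal D_T$ be families of cubes in $V^{RN}$, each containing at most $d^{\sigma N}$ cubes of rank greater than $\delta N$. If*
$$X:=\bigcap_{j=1}^T\ \bigcup_{Q\in\mathcal D_j}Q\ \subseteq\ B^R,$$
*then $|X|<|B|^R/N$.*

The families may contain any number of cubes of rank at most $\delta N$, and a cube may involve any of the blocks. The idea is to find a point of $X$ and a small set of coordinates on which only a few families matter, and on which low-rank cubes suffice. Lemma 2 then lets us insert a violation that no family detects.

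*Proof.* Throughout, $N$ is large in terms of $d,c,\sigma,\delta$ only. Let $t=N^c$ and $M=t^4$. Fix $\beta\in(\delta,1-1/d)$, and take $\gamma$ from Lemma 1. Let $u=\lceil A\ln t\rceil$, where the constant $A$ is large enough that
$$d^{\gamma u}\ge t^9\qquad\text{and}\qquad e^{2(\beta-\delta)^2u}>2M.$$
Since $u=O(\log N)$, we also have $u\le N$ and $t>64u\ln(d+2)$. Take $Z$ from Lemma 2 and $S_1,\dots,S_M$ from Lemma 3. Define
$$B=\{x\in V^N : x|_{S_i}\notin Z\text{ for all }i\in[M]\},$$
where the coordinates of $S_i$ are read in increasing order.

**(Property 1)** The complement of $B$ is a union of at most $M|Z|\le d^u/t$ cubes of rank $u$. This number is polynomial in $N$, and the union has density at most $1/t$.

**(Property 2)** Suppose that $X\subseteq B^R$ and $|X|\ge|B|^R/t$. Since $t\ge N$, it suffices to derive a contradiction from this. For each $x\in X$ and each $j$, fix a cube $Q_j(x)\in\mathcal D_j$ containing $x$. Call a cube **wide** if its rank exceeds $\delta N$. Say that it **touches** a block if it fixes a coordinate of that block. A cube of rank $r$ touches at most $r$ blocks.

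We first show that wide cubes are rarely used. Fix $\kappa$ with $\sigma/\delta<\kappa<1$. Under the uniform distribution on $B^R$, the blocks are independent. If a cube fixes $r'\ge1$ coordinates of a block, then the block agrees with it with probability at most
$$\frac{d^{-r'}}{1-1/t}\le\big(d(1-1/t)\big)^{-r'}\le d^{-\kappa r'}.$$
So a uniform $x\in X$ lies in a given cube of rank $r$ with probability at most $t\,d^{-\kappa r}$. For every $j$, it follows that
$$\mathbb E_{x\in X}\big[\operatorname{rank}Q_j(x)\cdot\mathbf 1\{Q_j(x)\text{ is wide}\}\big]\le t\,d^{\sigma N}\max_{r>\delta N}r\,d^{-\kappa r}\le t^{-2}.\tag{1}$$
The last step holds because $\kappa\delta>\sigma$ and $t$ is polynomial in $N$.

Now choose $x\in X$, $a\in[R]$ and $i\in[M]$ independently and uniformly. Let $S_{a,i}$ be the copy of $S_i$ in block $a$. The **fiber** of $x$ is the set of $d^u$ points that agree with $x$ outside $S_{a,i}$. We bound the probabilities of three events.

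**(Event 1)** *More than $4t^2$ indices $j$ are such that $Q_j(x)$ touches block $a$.*

By (1), the expected number of such indices is at most
$$\frac TR\,(\delta N+t^{-2})\le tN\le t^2.$$
By Markov's inequality, Event 1 has probability at most $1/4$.

**(Event 2)** *Some $Q_j(x)$ fixes more than $\beta u$ coordinates of $S_{a,i}$.*

Fix $x$ and $j$. If $Q_j(x)$ is not wide, it touches at most $N$ blocks and fixes at most $\delta N$ coordinates in each. By Lemma 3, it causes Event 2 for at most $N^2$ of the $RM$ pairs $(a,i)$. If $Q_j(x)$ is wide, it causes Event 2 with probability at most $\operatorname{rank}Q_j(x)/R$. Averaging over $x$, summing over $j$ and using (1), we find that Event 2 has probability at most
$$\frac TR\Big(\frac{N^2}{M}+t^{-2}\Big)\le\frac2t\le\frac14.$$

For each pair $(a,i)$, let $X_{a,i}$ be the set of points of $X$ for which Event 2 fails.

**(Event 3)** *The point $x$ is in $X_{a,i}$, and its fiber contains fewer than $d^u/(8t)$ points of $X_{a,i}$.*

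Fix $(a,i)$. The number of fibers that meet $B^R$ is at most $|B|^{R-1}d^{N-u}\le2|B|^Rd^{-u}$. So at most $|B|^R/(4t)\le|X|/4$ points $x$ satisfy Event 3, and it has probability at most $1/4$.

Some triple $(x,a,i)$ therefore avoids all three events. Let $F$ be the fiber of $x$, identified with $V^u$. Let $J$ be the set of $j$ for which $Q_j(x)$ touches block $a$. Since Event 1 fails, $|J|\le4t^2$.

For $j\in J$, let $U_j$ be the part of $F$ covered by those cubes of $\mathcal D_j$ that fix at most $\beta u$ coordinates of $S_{a,i}$. Then $U_j$ is a union of cubes of rank at most $\beta u$ in $V^u$. Let $U=F\cap\bigcap_{j\in J}U_j$. Every $x'\in F\cap X_{a,i}$ lies in $U$, as witnessed by its own cubes $Q_j(x')$. Since Events 2 and 3 fail, $U$ has density at least $1/(8t)$.

By Lemma 2, $U$ contains a point $y$ with $y|_{S_{a,i}}\in Z$. In particular, $y\notin B^R$. For $j\in J$, the point $y$ lies in a cube of $\mathcal D_j$ because $y\in U_j$. For $j\notin J$, it lies in $Q_j(x)$, because $y$ and $x$ differ only in block $a$. Hence $y\in X\subseteq B^R$, a contradiction. □

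Taking $d=2$ and $R=1$ gives a statement about circuits.

**Corollary 1.** *Fix an integer $c\ge1$ and $\varepsilon\in(0,1/2)$. For all large $N$, there is a polynomial-size CNF on $N$ variables, with clauses of length $O(\log N)$, that has the following property. Whenever it is written as a conjunction of at most $N^c$ DNFs, one of them has more than $2^{(1/2-\varepsilon)N}$ terms of length greater than $(1/2-\varepsilon)N$.*

### 5.2 From Cubes to Grammars

Let $k\ge2$ and $N=nk-2$. A string of $k$ segments has $nk$ feature values. Its two **anchors** are the first feature of its first segment and the first feature of its last segment. For $x\in V^N$, let $\langle x\rangle\in\Sigma^k$ be the string whose anchors have value 1 and whose other values are given by $x$.

Write $\mathbf 0$ for the segment with all values 0. The **test words** with $R$ blocks are the words
$$w(x_1,\dots,x_R)=\mathbf 0^k\langle x_1\rangle\,\mathbf 0^k\langle x_2\rangle\cdots\mathbf 0^k\langle x_R\rangle\,\mathbf 0^k.$$

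**Theorem 2.** *Fix $d\ge2$ and $0<\tau<1-1/d$, and work in the successor model. There is a constant $C$ such that, for all $n\ge1$ and $k\ge2$ with $nk\ge C$, some negative grammar $G^-$ of width $k$ has the following properties.*

1. *$G^-$ has at most $(nk)^C$ elements, each of rank at most $C\log(nk)$.*
2. *Let $G^+$ be a positive grammar of any width $K$, with at most $|\Sigma|^{\tau k}$ elements of rank greater than $\tau nk$. Let $R>K$. Among the test words with $R$ blocks, $G^+$ either accepts one outside $L(G^-)$, or accepts less than a $1/N$ fraction of those in $L(G^-)$.*

*In particular, every positive grammar that agrees with $G^-$ on all sufficiently long words has more than $|\Sigma|^{\tau k}$ elements.*

*Proof.* Choose $\sigma$ and $\delta$ with $\tau<\sigma<\delta<1-1/d$. For large $nk$ we have $\sigma N\ge\tau nk$. Take $B$ from Theorem 1 with $c=2$.

For each of the cubes that make up the complement of $B$, put one element in $G^-$. It assigns 1 to both anchors, assigns the values fixed by the cube, and has empty bundles at all other positions. This gives Property 1.

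Suppose that a $k$-window of a test word matches an element of $G^-$. Its first and last symbols are segments other than $\mathbf 0$, so each lies in one of the strings $\langle x_a\rangle$. They are $k-1$ positions apart, while positions in different such strings are at least $k+1$ apart. The window is therefore exactly some $\langle x_a\rangle$. Hence
$$w(x_1,\dots,x_R)\in L(G^-)\iff(x_1,\dots,x_R)\in B^R.\tag{2}$$

Now take $G^+$ and $R$ as in Property 2. The number of locations of $K$-windows in a padded test word is
$$T=2kR+k+K-1\le3kR\le N^2R.$$
For a location $j$ and an element $e\in G^+$, consider the tuples $(x_1,\dots,x_R)$ for which the window at $j$ matches $e$. This set is either empty or a cube whose rank is at most that of $e$. Let $\mathcal D_j$ be the family of these cubes. It contains at most $|\Sigma|^{\tau k}\le d^{\sigma N}$ cubes of rank greater than $\delta N$.

The set $X$ of Theorem 1 now consists exactly of the tuples whose test words $G^+$ accepts. Property 2 follows from (2) and Theorem 1. The last assertion follows because $B$ is nonempty and $R$ can be arbitrarily large. □

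### 5.3 The Threshold $1-1/d$

The rank threshold in Theorem 1 cannot be raised when $c\ge2$. The following construction combines the balancing argument of Knuth (1986) with the sphere example of Cohen et al. (2009, Proposition 1).

**Proposition 2.** *For $N\ge d$, every $B\subseteq V^N$ is an intersection of at most $dN$ sets, each a union of cubes of rank at most $(1-1/d)N+2$.*

*Proof.* Let $h=\lfloor N/d\rfloor$, and let $\alpha(x,v)$ count the coordinates on which $x$ and $v$ agree. Walk through the $d$ constant vectors in turn, changing one coordinate at a time. The walk visits $(d-1)N+1$ vectors $v$.

For any $x$, the average of $\alpha(x,v)$ over the constant vectors is $N/d$. Each step of the walk changes $\alpha$ by at most 1. So $\alpha(x,v)=h$ for some $v$ on the walk. It follows that $B$ is the intersection, over the walk, of the sets
$$U_v=B\cup\{x:\alpha(x,v)\ne h\}.$$

For each $x\in U_v$, we find a cube through $x$ that lies in $U_v$:

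- If $\alpha(x,v)>h$, fix $h+1$ agreeing coordinates.
- If $\alpha(x,v)<h$, fix $N-h+1$ disagreeing coordinates.
- If $\alpha(x,v)=h$, fix all $N-h$ disagreeing coordinates. Every other point of this cube has fewer than $h$ agreements.

In each case the rank is at most $N-h+1\le(1-1/d)N+2$. □

## 6 The Remaining Conversions

The positive-to-negative direction is much simpler. Here the usual block-parity example survives widening.

**Theorem 3.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$, and work in either model. For $k\ge2$ and large $nk$, there is a positive grammar of width $k$ and size $O(nk)$ such that every equivalent negative grammar, of any width, has size at least $|\Sigma|^{(1-\varepsilon)k}$.*

*Proof.* Let $N=nk-2$ and $b=\lceil2/\varepsilon\rceil$. Divide $[N]$ into $\lceil N/b\rceil$ nonempty groups of size at most $b$. Let $P\subseteq V^N$ consist of the points in which every group sums to 0 modulo $d$. For large $nk$,
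$$|P|=d^{N-\lceil N/b\rceil}\ge|\Sigma|^{(1-\varepsilon)k}.$$

Let $G^+$ have one element for each of the following conditions on a window:

- its first symbol is $\#$;
- its last symbol is $\#$;
- a given anchor has a given value other than 1;
- a given group has a given assignment with nonzero sum.

There are at most $2d+\lceil N/b\rceil d^b$ elements. The unmatched windows are exactly the strings $\langle x\rangle$ with $x\in P$. So each such string is rejected as a word, and changing any one of its $nk$ values gives an accepted word.

Let $G^-$ be equivalent to $G^+$. For $x\in P$, some element $e_x\in G^-$ matches a window of the word $\langle x\rangle$. This match must specify all $nk$ values of the word. Otherwise we could change an unspecified value, and $G^-$ would still reject. Since segment bundles do not match $\#$, the element $e_x$ has exactly $k$ segment bundles, and they spell $\langle x\rangle$. The elements $e_x$ are therefore distinct. □

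In the precedence model, Theorem 2 has no analogue. Every subsequence appears behind each possible number of boundary symbols, and that number can select the constraint to be checked.

**Theorem 4.** *In the precedence model with padded words, every negative grammar of width $k$ and size $m$ has an equivalent positive grammar of width $m+k$ and size at most $dnkm+2$. Each element of this grammar has rank at most 1.*

*Proof.* An element with no segment bundle matches $\#^k$, which is a window of every word. In that case the language is empty, and we take $G^+=\emptyset$.

Otherwise, define the **core** of an element as the part from its first segment bundle to its last. Discard each element whose core contains $[\#]$, since it matches no window. In the remaining cores $c_1,\dots,c_{m'}$, replace empty bundles by [SEG]. The bundles outside a core can always be matched to the padding. So a word is rejected exactly when one of its subsequences matches some $c_i$.

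Let $K=m+k$. The grammar $G^+$ has the following elements, with empty bundles at all unmentioned positions:

1. The element beginning with [SEG].
2. The element beginning with $[\#]^{m'+1}$.
3. For each $i\in[m']$, the elements that begin with $[\#]^i$[SEG] and carry one further requirement. This is either that position $i+j$ is $\#$, where $2\le j\le|c_i|$, or that position $i+j$ has a given feature value which conflicts with the $j$th bundle of $c_i$.

For each $i$, there are at most $k-1+(d-1)nk\le dnk$ elements of the third kind.

A $K$-window is unmatched exactly when it begins with $\#^iv$, where $i\in[m']$ and $v$ matches $c_i$. If a word has such a window, it has $v$ as a subsequence. Conversely, if it has a subsequence $v$ matching $c_i$, then $\#^iv\#^{K-i-|v|}$ is one of its windows. The two grammars thus reject the same words. □

## 7 Example: Samala Sibilant Harmony

We illustrate Theorem 4 with Payne's running example. Sibilants in Samala agree in anteriority at any distance (Hansson, 2010). In the precedence model, this is expressed by banning

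$c_1$ = [+STR, +ANT][+STR, −ANT] and $c_2$ = [+STR, −ANT][+STR, +ANT].

The construction gives a positive grammar of width 4. It contains [SEG][ ][ ][ ] and [#][#][#][ ], together with the elements in Table 2.

| Checking $c_1$ | Checking $c_2$ |
|---|---|
| [#][SEG][#][ ] | [#][#][SEG][#] |
| [#][−STR][ ][ ] | [#][#][−STR][ ] |
| [#][−ANT][ ][ ] | [#][#][+ANT][ ] |
| [#][SEG][−STR][ ] | [#][#][SEG][−STR] |
| [#][SEG][+ANT][ ] | [#][#][SEG][−ANT] |

*Table 2: Each column lists the ways of escaping one constraint.*

The illicit form [hasxintilawaʃ] has the window #sʃ#, which matches no element. At width 2, each element would have to escape both constraints at once. At width 4 the constraints are checked separately, so their costs add.

## 8 Discussion

Payne (2024, §8) notes that implementations often stop the bottom-up search early, and that the effect depends on polarity. Theorem 2 quantifies this difference. The algorithm visits subfactors level by level, adding one specification at each level. It adds a subfactor to a negative grammar when no matching window is attested, and to a positive grammar when every matching window is attested. It skips superfactors of elements already added.

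Let $L=L(G^-)$ be the language of Theorem 2, and consider the negative learner at width $k$. Suppose that its sample lies in $L$ and attests every $k$-window of $L$. Each element of $G^-$ is unattested and lies at level $O(\log nk)$. After that many levels, the learner holds a subfactor of each one. It holds nothing that matches a window of $L$, so its language is already $L$.

Now consider the positive learner, at any width $K\ge k$ and on any sample from $L$. Every word that it accepts has only attested windows, and so belongs to $L$. By Theorem 2, it rejects all but a $1/N$ fraction of the long licit test words until it has added more than $|\Sigma|^{\tau k}$ elements above level $\tau nk$. With binary features, a logarithmic search depth thus suffices for one polarity, while the other needs a depth of almost $nk/2$.

Payne also describes positive grammars informally as tilings, and adopts a common width to simplify that notion. Dropping the common width does not avoid the lower bound. Suppose that elements have arbitrary lengths, and that every position of a word must be covered by a contiguous occurrence of some element. Each position then gives a family of cubes whose size is at most the total length of the elements. The proof of Theorem 2 shows that this total exceeds $|\Sigma|^{\tau k}$ in any such grammar for $L$.

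Our results have limits. They are worst-case and asymptotic, and the hard grammar is not a model of an attested phonology. We have also not found the exact exponent for negative-to-positive conversion in the successor model. For binary features, the worst-case cost lies between $|\Sigma|^{(1/2-\varepsilon)k}$ and $4|\Sigma|^k$. Proposition 2 shows that this gap cannot be closed by raising the rank threshold in Theorem 1.

## 9 Conclusion

We have shown that, for padded words over a full feature inventory, three of the four polarity conversions remain exponential in $nk$ when the new grammar may have any width. The fourth, from negative to positive grammars under precedence, becomes polynomial. In the successor model, no choice of width or learning algorithm can therefore guarantee a small positive grammar for every language that has a small negative one.

## A Proof of Proposition 1

*Proof.* Call the two features MARK and DATA. A segment is **marked** if its MARK value is 1. Divide a string of $k$ segments into $2^b$ consecutive groups of length $b$. A group is **even** or **odd** according to the sum of its DATA values.

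Let $G^-$ ban two configurations:

- two marked segments at distance less than $k$;
- a string of $k$ segments that begins with a marked segment and has an odd group.

This takes $k-1+2^b2^{b-1}\le k^2$ elements.

**(Width $k$)** Consider the words $x$ of length $k$ in which only the first segment is marked and all groups are even. There are $2^{k-k/b}$ of them, and all are licit. Changing one DATA value gives an illicit word $x'$.

Every window of $x'$ other than $x'$ itself is a window of its prefix or its suffix of length $k-1$. Both of these are licit words. An equivalent positive grammar of width $k$ therefore matches those windows, and must leave $x'$ unmatched. So an element that matches $x$ specifies all of its DATA values, and distinct words $x$ need distinct elements.

**(Width $2k$)** There are at most $(2k+1)^2$ placements of boundary symbols in a window. For each placement, include the following elements, each of which also specifies that placement:

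1. An element stating that no segment in the first $k$ positions is marked.
2. For each segment position $i\le k$, elements stating that $i$ is the only marked position among the first $i+k-1$. If $i\le2^b$ and position $i+k-1$ is a segment, include one element for each even assignment to group $i$ of the $k$ segments starting at $i$. Otherwise include a single element with no condition on DATA.

This gives $O(k^32^b)=O(k^4)$ elements.

Every window of a licit word matches one of them. If it has no mark in its first $k$ positions, it matches an element of the first kind. Otherwise it matches an element of the second kind, with $i$ the position of its first mark.

Conversely, if a word has two marks at distance less than $k$, the window starting at the earlier one is unmatched. If group $i$ is odd in some string of $k$ segments beginning with a mark, the window that has this mark at position $i$ is unmatched. The two grammars are therefore equivalent. □
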